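# The exact worst-case Berry-Esséen bound for the kernel density estimator under a φ-mixing sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_n\}_{n\ge1}$ be a possibly nonstationary sequence with a common Lipschitz density $f$ and mixing coefficients $\varphi(n)\le Ln^{-\beta}$, where $\beta>0$. Suppose that its pairwise densities differ from the product of the marginals by at most $M$. At a point where $f>0$, we consider the centered kernel density estimator, normalized by its limiting variance. For continuous, symmetric, unimodal kernels with a finite second moment, and for all bandwidths with $h_n\to0$ and $nh_n\to\infty$, we determine the largest possible Kolmogorov distance from the normal law up to a factor $1+o(1)$. Its order is $(nh_n)^{-1/2}+h_n^{\beta/(\beta+1)}$, and its constant involves a Lorentz norm of the kernel. For each $\varepsilon>0$, one stationary sequence attains this value within a factor $1-\varepsilon$ for all these kernels and bandwidths. When $\beta=18/5$, the exponent $13/18$ in a bound of Yang and Hu can be raised to $18/23$ and no further, and the best worst-case rate is $n^{-18/59}$.

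**MSC:** 62G07; 60F05

**Keywords:** kernel density estimation; Berry-Esséen bound; exact constant; lower bound; φ-mixing sequence

## 1 Introduction

A kernel density estimator computed from weakly dependent data usually has the same normal limit as one computed from independent data. For this reason the variance formula of the independent case is routinely used for time series. We ask how large the resulting error can be for a φ-mixing sample. With $\mathcal F_a^b=\sigma(X_i,\ a\le i\le b)$, the mixing coefficients are
$$\varphi(n)=\sup_{m\ge1}\ \sup\big\{|P(E'\mid E)-P(E')|:\ E\in\mathcal F_1^m,\ P(E)>0,\ E'\in\mathcal F_{m+n}^\infty\big\}.$$

For independent samples, Hall [1] obtained Edgeworth expansions of the estimator. For mixing samples, Masry [2] proved asymptotic normality of recursive estimators under a bound on the pairwise densities. Under the same bound, with $\varphi(n)=O(n^{-18/5})$ and $h_n\ge cn^{-16/69}$, Yang and Hu [3, Theorem 3.2] obtained the Berry-Esséen bound
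$$O(n^{-1/6}\log n\log\log n)+O(h_n^\delta)+O(h_n^{13(1-\delta)/5}),\qquad 0<\delta<1.\tag{1.1}$$
The best choice in (1.1) is $\delta=13/18$. Kuffner *et al.* [4] studied stationary strongly mixing samples with bounded joint densities of all orders. For the mixing rate $n^{-\beta}$ with $\beta>2$, their error bound contains the term $h_n^{(\beta-2)/\beta}$. For exponential mixing it is $O(h_n\log n+(nh_n)^{-1/2})$. The results of [3, 4] are upper bounds with unspecified constants.

For ordinary sums, Rio [5] proved the rate $n^{-1/2}$ for bounded stationary sequences with $\sum n\varphi(n)<\infty$. Williams and Hafouta [6] obtained rates close to $n^{-1/2}$ without stationarity, when $\beta$ is large and the third moments are bounded. Neither result measures the cost of using the variance of the independent case.

In this paper we compute the worst-case error, including its constant, for every $\beta>0$. Put $\theta=\beta/(\beta+1)$. Under the assumptions listed in the abstract, the worst-case error is asymptotic to
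$$\sup_t\ \Phi'(t)\,\big|A(nh_n)^{-1/2}(t^2-1)+Bh_n^{\theta}\,t\big|,$$
where $A$ and $B$ are given in (2.2). The proof has three parts.

* We prove a variance inequality with a sharp constant. It applies the mixing condition once, to the event that the sample returns near $x$. Applying it separately at each lag loses a power of $h_n$.
* We prove an Edgeworth expansion that is uniform over the whole class. It needs neither stationarity nor a conditional Cramér condition.
* We construct stationary sequences for which the variance inequality is asymptotically almost an equality.

The expansion uses the classical device of repeatedly halving an interval, and a product expansion in the manner of Tikhomirov [7] and Heinrich [8]. The construction colours the trees of a random forest on $\mathbb Z$, an idea used for another purpose by Hammond and Sheffield [9]. Section 2 contains the assumptions and lemmas, and Section 3 contains the theorems.

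Below, $\Phi$ is the standard normal distribution function and $\mathbf 1$ denotes an indicator. An interval of indices $I$ has $|I|$ elements. For complex variables, $\operatorname{Cov}(U,V)=EUV-EU\,EV$. The positive constants $c,C,C_1,\dots$ may depend on $f,x,K,\beta,L,M$ and on fixed auxiliary parameters. They never depend on $n$, on the bandwidth or on the law of the sample.

## 2 Some assumptions and lemmas

Fix a Lipschitz, hence bounded, probability density $f$, a point $x$ with $f(x)>0$, and numbers $\beta,L,M>0$. We use the following conditions.

**(A₁)** $K$ is a bounded probability density with $\int u^2K(u)\,du<\infty$.

**(A₂)** Each $X_i$ has density $f$, and $\varphi(m)\le Lm^{-\beta}$ for all $m\ge1$. For $i\ne j$, the pair $(X_i,X_j)$ has a density $f_{ij}$ with $|f_{ij}(u,v)-f(u)f(v)|\le M$.

**(A₃)** $K$ is continuous, even and nonincreasing on $[0,\infty)$.

Let $\mathcal P$ be the class of all laws of sequences satisfying (A₂). The Gaussian and Epanechnikov kernels satisfy (A₁) and (A₃). Write $h=h_n$, $\sigma^2=f(x)\int K^2$, and
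$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad T_n=\frac{\sqrt{nh}\,(f_n(x)-Ef_n(x))}{\sigma},$$
$$\Delta_n(P)=\sup_t|P(T_n\le t)-\Phi(t)|.$$

Let $\lambda(y)$ be the Lebesgue measure of $\{K>y\}$, and put
$$\theta=\frac\beta{\beta+1},\qquad c_\theta=\theta^{-\theta}(1-\theta)^{\theta-1},\qquad \Lambda(K)=\int_0^\infty\lambda(y)^\theta\,dy.\tag{2.1}$$
Up to normalization, $\Lambda(K)$ is the norm of $K$ in the Lorentz space $L^{1/\theta,1}$. It is finite because $K$ is bounded and $\lambda(y)\le1/y$. Our two constants are
$$A=\frac{f(x)\int K^3}{6\sigma^3},\qquad B=\frac{c_\theta M^\theta(Lf(x))^{1-\theta}\Lambda(K)}{\sigma^2}.\tag{2.2}$$
The upper and lower bounds will agree because of the elementary identity
$$\min_{z>0}\,(az+bz^{-\beta})=\int_0^\infty\min\{a,\beta bz^{-\beta-1}\}\,dz=c_\theta a^\theta b^{1-\theta},\qquad a,b>0.\tag{2.3}$$
The relevant time scale is $w=h^{-1/(\beta+1)}$, for which $wh=w^{-\beta}=h^\theta$.

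For the rest of this section, assume (A₁) and (A₂), and let $0<h<1$. Put
$$Y_i=K\Big(\frac{x-X_i}{h}\Big),\qquad W_i=Y_i^{1/2},\qquad \mu=EY_1,$$
$$Z_I=\sum_{i\in I}(Y_i-\mu),\qquad V_I=2\sum_{i<j,\ i,j\in I}\operatorname{Cov}(Y_i,Y_j).$$
Condition (A₁) and the Cauchy-Schwarz inequality give $\int K^{1/2}<\infty$. Hence, for fixed $r\ge1$ and $i\ne j$,
$$EY_i^r=hf(x)\int K^r+O(h^2),\qquad EW_i\le Ch,\qquad EW_iW_j\le Ch^2.\tag{2.4}$$
Moreover, $W_i\le C$ and $Y_i\le CW_i$.

**Lemma 2.1** *Let $U$ be $\mathcal F_1^k$-measurable and let $V$ be $\mathcal F_{k+m}^\infty$-measurable.*

(i) *If $p,q>1$ and $1/p+1/q=1$, then $|\operatorname{Cov}(U,V)|\le8\varphi(m)^{1/p}\|U\|_p\|V\|_q$.*

(ii) *If $U\ge0$ and $0\le V\le b$, then $|\operatorname{Cov}(U,V)|\le b\varphi(m)EU$.*

Part (i) is Ibragimov's inequality [10, Section 20, Lemma 1], applied to real and imaginary parts. Part (ii) follows by integrating the definition of $\varphi$ over the events $\{U>u\}$ and $\{V>v\}$.

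**Lemma 2.2** *Let $p\ge1$ and $|I|\le m$. Then $\|Z_I\|_p\le C_p(mh)^{1/p}$ if $mh\le1$, and $\|Z_I\|_p\le C_p(mh)^{1/2}$ if $mh\ge1$.*

*Proof* Let $p\ge2$, and let $\{\xi_i\}$ be a centered, not necessarily stationary sequence whose ρ-mixing coefficients satisfy $\sum_k\rho(2^k)^{2/p}<\infty$. Shao [11, Theorem 1.1] proved that, for all intervals $I$,
$$E\Big|\sum_{i\in I}\xi_i\Big|^p\le C\Big(|I|^{p/2}\max_{i\in I}\|\xi_i\|_2^p+|I|\max_{i\in I}\|\xi_i\|_p^p\Big),$$
where $C$ depends only on $p$ and $\rho(\cdot)$. This applies here because $\rho\le2\varphi^{1/2}$. One constant works for all sequences with $\varphi(m)\le Lm^{-\beta}$, since otherwise a concatenation of independent finite strings would violate the inequality.

Thus $E|Z_I|^p\le C((mh)^{p/2}+mh)$, which proves the lemma for $p\ge2$. For $p<2$, use $E|Z_I|^p\le E|Z_I|+EZ_I^2\le Cmh$ and $\|Z_I\|_p\le\|Z_I\|_2$. □

**Lemma 2.3** *As $h\to0$, uniformly over $\mathcal P$ and over all intervals $I$,*
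$$|V_I|\le2\sigma^2(B+o(1))\,|I|\,h^{1+\theta}.$$

*Proof* We may take $I=[1,N]$. Let $\ell$ be a power of two with $wh^{-\theta/4}\le\ell<2wh^{-\theta/4}$. Let $p,q$ be conjugate exponents, with $p$ close to $1$. For a power of two $d$, call a pair $i<j$ *$d$-close* if its members lie in equal or adjacent blocks $((a-1)d,ad]$, $a\ge1$.

*Distant pairs.* The pairs in $I$ that are $2d$-close but not $d$-close form a disjoint union of at most $2N/d$ products $J\times J'$. Here $J$ and $J'$ are intervals of length at most $d$, at distance at least $d$. Lemmas 2.1 and 2.2 give
$$|\operatorname{Cov}(Z_J,Z_{J'})|\le Cd^{-\beta/p}\,dh,$$
whether or not $dh\le1$. Sum over $d=\ell,2\ell,\dots$. The pairs that are not $\ell$-close contribute to $V_I$, in absolute value, at most
$$CNh\,\ell^{-\beta/p}\le CNh^{1+\theta(1+\beta/4)/p}=o(Nh^{1+\theta}).\tag{2.5}$$

*Close pairs.* For $i\in I$, the indices $j>i$ in $I$ that are $\ell$-close to $i$ form an interval $J_i\subset(i,i+2\ell)$. Let $H(y)=\#\{j\in J_i:Y_j>y\}$, so that $\sum_{j\in J_i}Y_j=\int_0^\infty H(y)\,dy$.

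If $\lambda(y)=0$, then $H(y)=0$ almost surely. Otherwise, let $z>0$ minimize $Mh^2\lambda(y)z+L\mu z^{-\beta}$, and put $m=\lceil z\rceil$. For each of the at most $m-1$ indices $j\in J_i$ with $j<i+m$, condition (A₂) gives
$$|\operatorname{Cov}(Y_i,\mathbf 1\{Y_j>y\})|\le Mh^2\lambda(y).$$
Let $H'$ be the part of $H(y)$ that comes from $j\ge i+m$, and write $H'=\mathbf 1\{H'\ge1\}+(H'-1)_+$. By Lemma 2.1(ii), the covariance of $Y_i$ with the indicator is at most $L\mu m^{-\beta}$ in absolute value. Since $m-1\le z\le m$, identity (2.3) yields
$$|\operatorname{Cov}(Y_i,H(y))|\le c_\theta(Mh^2\lambda(y))^\theta(L\mu)^{1-\theta}+E\big[(Y_i+\mu)(H(y)-1)_+\big].\tag{2.6}$$
The integral over $y$ of the first term is $\sigma^2(B+o(1))h^{1+\theta}$.

*Repeated returns.* It remains to bound the second term of (2.6). We have
$$\int_0^\infty(H(y)-1)_+\,dy=\sum_{j\in J_i}\min\Big\{Y_j,\max_{k\in J_i,\,k>j}Y_k\Big\}\le\sum_{j\in J_i}W_j\max_{j<k\le j+2\ell}W_k,$$
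where an empty maximum is zero. Put
$$v=\lceil w^{1/2}\rceil,\qquad W_j^*=\max_{j+v<k\le j+2\ell}W_k,\qquad G_j=\sum_{i\ge1,\ j-2\ell<i<j}(Y_i+\mu).$$
After integration over $y$ and summation over $i$, the second term of (2.6) is at most
$$\sum_{j\in I}\Big(\sum_{d=1}^vE[G_jW_jW_{j+d}]+E[G_jW_jW_j^*]\Big).$$
Since $\ell h\to0$, Lemma 2.2 gives $\|G_j\|_q\le C$. By Hölder's inequality and (2.4), the inner sum is at most
$$Cvh^{2/p}\le Ch^{1+\theta}w^{-1/2}h^{-2/q}=o(h^{1+\theta}),$$
provided $q$ is large enough. Also $E[G_jW_j]\le C\ell h^2$, so Lemma 2.1(ii) gives
$$E[G_jW_jW_j^*]\le C\ell h^2(\ell h+v^{-\beta})\le Ch^{1+3\theta/4}(h^{3\theta/4}+h^{\theta/2})=o(h^{1+\theta}).$$
Together with (2.5) and (2.6), this proves the lemma. □

We turn to the characteristic functions $\psi_I(s)=Ee^{\mathrm isZ_I}$. From now on, fix $p\in(1,2)$ such that $\alpha:=\beta/p$ satisfies $\alpha>\theta$ and $\alpha\neq1/2$. Let $q$ be its conjugate exponent.

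**Lemma 2.4** *There is $\eta\in(0,1/2)$ with the following property. Let $I,J$ be adjacent intervals of length at most $m$, and let $c_{IJ}=\operatorname{Cov}(Z_I,Z_J)$. Then, for all real $s$,*
$$|\psi_{I\cup J}(s)-\psi_I(s)\psi_J(s)+s^2c_{IJ}|+|s|^3(mh)^{1/2}|c_{IJ}|\le C|s|^3mh\big(h^\eta+m^{-\alpha}(mh)^{1/2}\big).\tag{2.7}$$

*Proof* Put $R(U,V)=\operatorname{Cov}(e^{\mathrm isU},e^{\mathrm isV})+s^2\operatorname{Cov}(U,V)$. The first term of (2.7) is $|R(Z_I,Z_J)|$. We have
$$\begin{aligned}R(U+\xi,V)-R(U,V)={}&\operatorname{Cov}\big(e^{\mathrm is(U+\xi)}-e^{\mathrm isU}-\mathrm is\xi,\ e^{\mathrm isV}-1\big)\\&+\operatorname{Cov}\big(\mathrm is\xi,\ e^{\mathrm isV}-1-\mathrm isV\big).\end{aligned}\tag{2.8}$$
The four arguments on the right are bounded in modulus by $s^2|\xi|(|U|+|\xi|)$, $|sV|$, $|s\xi|$ and $s^2V^2$, respectively. The symmetric identity holds for an increment of $V$.

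For $d=1,2,4,\dots$, obtain $I_d$ and $J_d$ by deleting from $I$ and from $J$ the $d-1$ points nearest their common boundary. These sets are empty when $d>m$. Pass from $(I_d,J_d)$ to $(I_{2d},J_d)$, and then to $(I_{2d},J_{2d})$. In each step the two intervals are at distance at least $d$, and the increment $\xi$ is a sum over at most $d$ consecutive indices. Apply Lemma 2.1(i) to (2.8), and then Lemma 2.2 with exponent $2q$. This gives
$$|R(Z_I,Z_J)|\le C|s|^3(1+mh)\,\Sigma,$$
where, with $d$ running over powers of two,
$$\Sigma=\sum_{d\le1/h}d^{-\alpha}(dh)^{1/(2q)}+\sum_{1/h<d\le m}d^{-\alpha}(dh)^{1/2}.$$
The same telescoping gives $|c_{IJ}|\le C(1+mh)^{1/2}\Sigma$. Define $\eta$ by $4\eta=\min\{1/(2q),\alpha/2\}$. Summing the geometric series, we find
$$\Sigma\le C\big(h^{4\eta}+m^{-\alpha}(mh)^{1/2}\mathbf 1\{mh>1\}\big).$$
This proves (2.7) when $mh\ge h^{2\eta}$.

Now let $mh<h^{2\eta}$. By (2.4), $|c_{IJ}|\le E|Z_IZ_J|\le C(mh)^2$. Hölder's inequality and Lemma 2.2 give
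$$E\big[|Z_IZ_J|(|Z_I|+|Z_J|)\big]\le C(E|Z_IZ_J|)^{3/4}\le C(mh)^{3/2}.$$
The first two absolute moments of $Z_I$ and $Z_J$ are at most $Cmh$. Hence (2.8), with $U=0$, $\xi=Z_I$ and $V=Z_J$, bounds the left side of (2.7) by $C|s|^3(mh)^{3/2}\le C|s|^3mh\cdot h^\eta$. □

Call $s_0>0$ *admissible* if there is $c>0$ such that
$$\int\big(1-\cos(sK(u))\big)\,du\ge cs^2\qquad\text{for }|s|\le s_0.$$
The value $1/\|K\|_\infty$ is always admissible. If $K$ is continuous, then every $s_0$ is admissible. Indeed, $K$ then takes all sufficiently small positive values, so $s^{-2}\int(1-\cos sK)$ extends to a positive continuous function on $\mathbb R$.

Put
$$\chi(s)=E(e^{\mathrm isY_1}-1-\mathrm isY_1),\qquad \kappa_I(s)=|I|\chi(s)-s^2V_I/2.$$
Fix an admissible $s_0$. The Lipschitz property of $f$ and Lemma 2.3 show that, for small $h$ and $|s|\le s_0$,
$$\operatorname{Re}\kappa_I(s)\le-cs^2|I|h,\qquad|\kappa_I(s)|\le Cs^2|I|h.\tag{2.9}$$

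**Lemma 2.5** *For small $h$, $|s|\le s_0$ and $|I|=N$,*
$$|\psi_I(s)-e^{\kappa_I(s)}|\le Cs^2Nh^2+C|s|^3Nh\big(h^\eta\log(2N)+N^{-\alpha}(Nh)^{1/2}\big).$$

*Proof* Denote the left side by $e(I)$. For a single index it equals $|1+z-e^z|$, where $z=E(e^{\mathrm isY_1}-1)$. It is therefore at most $Cs^2h^2$.

Let $J,J'$ be adjacent intervals of length at most $m$. Then $\kappa_{J\cup J'}=\kappa_J+\kappa_{J'}-s^2c_{JJ'}$. By (2.9), every $z$ on the segment from $\kappa_J+\kappa_{J'}$ to $\kappa_{J\cup J'}$ satisfies
$$|e^z-1|\le\min\{2,|z|\}\le C|s|(mh)^{1/2}.$$
Hence
$$|e^{\kappa_{J\cup J'}}-e^{\kappa_J}e^{\kappa_{J'}}+s^2c_{JJ'}|\le C|s|^3(mh)^{1/2}|c_{JJ'}|.$$
All the functions $\psi$ and $e^\kappa$ have modulus at most one. So Lemma 2.4 gives
$$e(J\cup J')\le e(J)+e(J')+C|s|^3mh\big(h^\eta+h^{1/2}m^{1/2-\alpha}\big).$$

Halve $I$ repeatedly, as evenly as possible, until only single indices remain. At depth $k$, where $2^k<N$, there are at most $2^k$ splits, and we may take $m=N2^{-k}$. Summation proves the lemma, because $\sum_k(N2^{-k})^{1/2-\alpha}\le C(1+N^{1/2-\alpha})$. □

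**Lemma 2.6** *For small $h$, $0<|s|\le s_0$ and all $n$,*
$$|\psi_{[1,n]}(s)|\le Ce^{-cs^2nh}+C(s^2h)^\alpha.$$

*Proof* Let $\epsilon\in(0,1)$ be a small constant, to be chosen below, and let $h$ be small depending on $\epsilon$. Until $\epsilon$ is chosen, the constants do not depend on it.

Put $\ell=\lceil\epsilon^2/(s^2h)\rceil$, which tends to infinity uniformly in $s$ as $h\to0$. The case $n<\ell$ is trivial. Otherwise, split $[1,n]$ into $k=\lfloor n/\ell\rfloor$ consecutive intervals $I_j$ with lengths in $[\ell,2\ell]$. Then $\epsilon^2\le s^2|I_j|h\le4\epsilon^2$. Define
$$\xi_j=e^{\mathrm isZ_{I_j}}-1,\qquad U_{j,r}=\xi_j\xi_{j-1}\cdots\xi_{j-r+1},\qquad a_{j,r}=EU_{j,r}.$$

We have $|\xi_j|\le2$ and $E|\xi_j|^2\le C\epsilon^2$. Separate the even and odd factors by the Cauchy-Schwarz inequality, and apply Lemma 2.1(ii) repeatedly. For $b\in\{1,q\}$ this gives
$$E|U_{j,r}|^b\le\big(C\epsilon^2+4^b\varphi(\ell)\big)^{r/2}\le(C_1\epsilon)^r.\tag{2.10}$$
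We require $C_1\epsilon\le1/4$.

For $I=I_j$ or $I=I_{j-1}\cup I_j$, the bound of Lemma 2.5 is at most
$$C\Big(h+|s|h^\eta\log\frac{16}{s^2h}+\ell^{-\alpha}\Big).$$
This tends to zero uniformly in $s$. So does $s^2V_I$, by Lemma 2.3. Thus $\psi_I=e^{|I|\chi}+o(1)$ for these intervals. It follows that $1+a_{j,1}=e^{|I_j|\chi}+o(1)$ and $a_{j,2}=(e^{|I_j|\chi}-1)(e^{|I_{j-1}|\chi}-1)+o(1)$. Therefore, for some $c_0\in(0,1)$,
$$|1+a_{j,1}|\le1-c_0\epsilon^2,\qquad|a_{j,1}|\le C\epsilon^2,\qquad|a_{j,2}|\le C\epsilon^4.\tag{2.11}$$

Let $\Pi_j=\prod_{l=1}^j(1+\xi_l)$, $\Pi_0=\Pi_{-1}=1$ and $u_j=E\Pi_j$. Repeated use of $\Pi_l=\Pi_{l-1}+\xi_l\Pi_{l-1}$ gives
$$\Pi_j-\Pi_{j-1}=\sum_{r=1}^j\Pi_{j-r-1}U_{j,r}.$$
In each product, either the first factor is constant or a whole block separates the two factors. By Lemma 2.1(i) and (2.10),
$$u_j-u_{j-1}=\sum_{r=1}^ja_{j,r}u_{j-r-1}+O(\ell^{-\alpha}).\tag{2.12}$$
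In the term $r=1$, write $u_{j-2}=u_{j-1}-(u_{j-1}-u_{j-2})$. The difference vanishes for $j=1$, and for $j\ge2$ we expand it by (2.12). Then (2.10) and (2.11) give
$$|u_j|\le(1-c_0\epsilon^2)|u_{j-1}|+C_2\epsilon^3\sum_{r=2}^j4^{-r}|u_{j-r-1}|+C_3\ell^{-\alpha}.$$

Now fix $\epsilon$ so that also $C_2\epsilon\le c_0/2$, and put $\varrho=1-c_0\epsilon^2/2$. Then $C_2\epsilon^3\sum_{r\ge2}(4\varrho)^{-r}\le c_0\epsilon^2/2$. Induction on $j$ gives
$$|u_j|\le\varrho^j+\frac{C_3\ell^{-\alpha}}{1-\varrho}.$$
Take $j=k$, and note that $k\ge s^2nh/(4\epsilon^2)$. □

## 3 Main results

Throughout this section, $h=h_n\to0$ and $nh\to\infty$. Put
$$\delta_n=(nh)^{-1/2}+h^\theta,\qquad a_n=A(nh)^{-1/2},\qquad b_n(P)=\frac{V_{[1,n]}}{2\sigma^2nh}.$$

**Theorem 3.1** *Assume* (A₁). *Then*
$$\sup_{P\in\mathcal P}|b_n(P)|\le(B+o(1))h^\theta,\qquad\sup_{P\in\mathcal P}\Delta_n(P)=O(\delta_n).\tag{3.1}$$
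*If $K$ is also continuous, then, uniformly in $t\in\mathbb R$ and $P\in\mathcal P$,*
$$P(T_n\le t)=\Phi(t)-\Phi'(t)\big\{a_n(t^2-1)+b_n(P)t\big\}+o(\delta_n).\tag{3.2}$$

*Proof* The first assertion is Lemma 2.3. Write $\nu=nh$, $b_n=b_n(P)$, $\psi=\psi_{[1,n]}$, $\kappa=\kappa_{[1,n]}$ and $s=t/(\sigma\sqrt\nu)$, so that $Ee^{\mathrm itT_n}=\psi(s)$. Let $G_n$ be the right side of (3.2) without the remainder. Its Fourier-Stieltjes transform is
$$g_n(t)=e^{-t^2/2}\big(1+a_n(\mathrm it)^3+b_n(\mathrm it)^2\big).$$
For an admissible $s_0$, Esséen's smoothing inequality [12, Section XVI.3, Lemma 2] gives
$$\sup_t|P(T_n\le t)-G_n(t)|\le\frac1\pi\int_{|t|\le s_0\sigma\sqrt\nu}\frac{|\psi(s)-g_n(t)|}{|t|}\,dt+\frac{24\sup|G_n'|}{\pi s_0\sigma\sqrt\nu}.\tag{3.3}$$
We show that the integral is $o(\delta_n)$ for each fixed $s_0$. All values of $t$ below lie in the range of integration.

By Taylor's formula and (2.4),
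$$\kappa(s)=-t^2/2+a_n(\mathrm it)^3+b_n(\mathrm it)^2+O\big((h+\nu^{-1})(t^2+t^4)\big).$$
Also $\operatorname{Re}\kappa(s)\le-ct^2$ by (2.9). Expanding the exponential along the segment from $-t^2/2$ to $\kappa(s)$, we obtain
$$|e^{\kappa(s)}-g_n(t)|\le C(h+\delta_n^2)(t^2+t^8)e^{-ct^2}.$$
This contributes $o(\delta_n)$. It remains to compare $\psi$ with $e^\kappa$.

Let $t_0=C_4(\log(1/h))^{1/2}$. By Lemma 2.6 and (2.9), the range $|t|>t_0$ contributes $O(h+h^\alpha)$ if $C_4$ is large. By Lemma 2.5, the range $|t|\le t_0$ contributes at most
$$Ct_0^3\big(h+\nu^{-1/2}h^\eta\log(2n)+n^{-\alpha}\big).$$
Here $n^{-\alpha}\le h^\alpha$ for large $n$. If $\nu\le h^{-3}$, then $\log(2n)\le C\log(1/h)$. Otherwise $\nu^{-1/2}\log(2n)\le C\nu^{-1/3}\le Ch$. Since $\theta<\min\{1,\alpha\}$, both ranges contribute $o(\delta_n)$.

The right side of (3.3) is therefore at most $C/(s_0\sqrt\nu)+o(\delta_n)$, where $C$ does not depend on $s_0$. Taking $s_0=1/\|K\|_\infty$ proves (3.1). For continuous $K$ we may take $s_0$ arbitrarily large, which proves (3.2). □

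The next theorem shows that the constant $B$ cannot be reduced.

**Theorem 3.2** *For every $\varepsilon\in(0,1)$ there is a strictly stationary law $P_\varepsilon\in\mathcal P$ with the following property. For every kernel satisfying* (A₁) *and* (A₃), *and all bandwidths with $h_n\to0$ and $nh_n\to\infty$,*
$$\liminf_{n\to\infty}h_n^{-\theta}b_n(P_\varepsilon)\ge(1-\varepsilon)B.$$

*Proof* *Step 1: the construction.* Let $\epsilon\in(0,1)$ be small, and put $L_1=(1-\epsilon)L$ and $\bar f=(1+\epsilon)f(x)$. Choose an integer $N\ge\max\{1/\epsilon,M/\bar f^2\}$, and set $\rho=M/(N\bar f^2)\le1$.

Let $F$ be the distribution function of $f$, and $F^{-1}$ its quantile function. Choose $\omega>0$ so small that the window
$$\mathcal W=[F(x)-\omega,\ F(x)+(2N-1)\omega)$$
lies in $(0,1)$ and is mapped by $F^{-1}$ into an open interval around $x$ on which $f(x)/2\le f\le\bar f$. Each point of $\mathcal W$ has a unique representation $F(x)+r+2\omega c$, with *position* $r\in[-\omega,\omega)$ and *colour* $c\in\{0,\dots,N-1\}$.

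Let $U_t,\zeta_t$, $t\in\mathbb Z$, be independent, with $U_t$ uniform on $(0,1)$ and $\zeta_t$ Bernoulli with mean $\rho$. If $U_t\in\mathcal W$, let $R_t$ be its position and put $H_t=2N|R_t|$. Otherwise put $H_t=\infty$. Then $P(H_t\le v)\le v$ for all $v\ge0$. For $k\ge1$ define
$$\gamma_k=L_1\big(k^{-\beta}-(k+1)^{-\beta}\big),\qquad\tau_k=k^{-1-\beta/2},\qquad \mathcal E(t,k)=\{\zeta_t=1,\ H_t\le\gamma_k/\rho\}.$$
The event $\mathcal E(t,k)$ decreases with $k$ and has probability at most $\gamma_k$. These events are independent for different $t$.

For an integer $k_0$, put
$$\bar\gamma_k=\gamma_{\max(k,k_0)},\qquad\Gamma=\sum_{k\ge1}\bar\gamma_k,\qquad\tau=\sum_{k\ge k_0}\tau_k.$$
Both $\Gamma$ and $\tau$ tend to zero as $k_0\to\infty$. Fix $k_0$ so that
$$\Gamma<1,\qquad\tau\le\epsilon,\qquad(1+\tau)L_1\sum_{l\ge1}l^{\beta+1}\Gamma^{l-1}\le L.\tag{3.4}$$

The *parent* of $t$ is $t-k$, where $k$ is the least integer $k\ge k_0$ such that $\mathcal E(t,k)$ occurs and $H_{t-k}\le\tau_k$. If there is no such $k$, then $t$ is a *root*. The probability that $t$ has at least $l$ ancestors is at most $\Gamma^l$. So, almost surely, every $t$ belongs to a tree with a root. Write $i\sim j$ when $i$ and $j$ are in the same tree.

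In a tree with more than one vertex, all the $U_t$ lie in $\mathcal W$. Give each of them the colour of the root and keep its position. Leave all other $U_t$ unchanged. Call the resulting variables $U_t'$, and set $X_t=F^{-1}(U_t')$. This sequence is strictly stationary. Its definition involves neither $K$ nor $h$.

*Step 2: the densities.* The forest does not depend on the original colours. Given all the other information, those colours are independent and uniform. Hence $U_t'$ is uniform, and $X_t$ has density $f$.

For $k\ge1$, let $\pi_k(r,r')$ be the conditional probability of $0\sim k$, given that $U_0$ and $U_k$ lie in $\mathcal W$ at positions $r$ and $r'$. The new colours of $0$ and $k$ are equal if $0\sim k$, and independent otherwise. So $(U_0',U_k')$ has density $1$ outside $\mathcal W^2$. On $\mathcal W^2$ its density is
$$1+\pi_k(r,r')\big(N\mathbf 1\{c=c'\}-1\big).\tag{3.5}$$
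If $0\sim k$, then $k$ is not a root, so $\zeta_k=1$. Thus $\pi_k\le\rho$, and
$$|f_{0k}(u,v)-f(u)f(v)|\le\bar f^2\rho N=M.$$

*Step 3: the mixing coefficients.* Let $\mathcal H=\sigma(U_t,\zeta_t:t\le0)$, which contains $\sigma(X_t:t\le0)$. Define $X_t^*$, $t\ge1$, by the same construction, but allow only parents with positive index. This sequence is independent of $\mathcal H$. Let $\Omega_m$ be the event that some $t\ge m$ has an ancestor with index at most $0$. Outside $\Omega_m$, we have $X_t=X_t^*$ for all $t\ge m$.

On $\Omega_m$ there is a line of descent $1\le t_1<\dots<t_l$ with $t_l\ge m$, in which the parent of $t_1$ has index at most $0$. Put $k_1=t_1$ and $k_j=t_j-t_{j-1}$ for $j\geq2$. All the events $\mathcal E(t_j,\max(k_j,k_0))$ then occur. They are independent of each other and of $\mathcal H$. Therefore
$$P(\Omega_m\mid\mathcal H)\le\Theta_m:=\sum_{l\ge1}\ \sum_{k_1+\dots+k_l\ge m}\bar\gamma_{k_1}\cdots\bar\gamma_{k_l}\le\sum_{l\ge1}l\,\Gamma^{l-1}L_1(m/l)^{-\beta}.$$
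The last inequality holds because some $k_j$ is at least $m/l$, and $\sum_{k\ge y}\bar\gamma_k\le L_1y^{-\beta}$ for all $y>0$.

Each such line of descent also requires $H_{t_1-k}\le\tau_k$ for some $k\ge\max(t_1,k_0)$. This event belongs to $\mathcal H$ and has probability at most $\tau$. Hence $P(\Omega_m)\le\tau\Theta_m$.

Compare both the conditional and the unconditional law of $(X_t)_{t\ge m}$ with the law of $(X_t^*)_{t\ge m}$. By (3.4),
$$\varphi(m)\le(1+\tau)\Theta_m\le Lm^{-\beta}\qquad\text{for every }m\ge1.$$
So the law of $\{X_t\}_{t\ge1}$ belongs to $\mathcal P$.

*Step 4: the variance.* Put $y_c(r)=K\big((x-F^{-1}(F(x)+r+2\omega c))/h\big)$. Conditions (A₁) and (A₃) imply $K(u)\le C|u|^{-3}$. Hence $y_c\le Ch^3$ for $c\ne0$. By (3.5),
$$\operatorname{Cov}(Y_0,Y_k)\ge J_k-Ch^3P(0\sim k),\tag{3.6}$$
where
$$J_k=(N-1)\iint\pi_k(r,r')y_0(r)y_0(r')\,dr\,dr'\ge0.$$

If $0\sim k$, the path joining these vertices ascends to their nearest common ancestor and then descends. Its edges have distinct child vertices. Summing the probabilities of the corresponding events $\mathcal E$ over all such paths gives
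$$\sum_{k\ge1}P(0\sim k)\le(1-\Gamma)^{-2}.\tag{3.7}$$

Suppose that $k\ge k_0$, $2N|r|\le\tau_k$ and $2N|r'|\le\gamma_k/\rho$. Then $0$ is the parent of $k$ as soon as $\zeta_k=1$ and $H_{k-j}>\tau_j$ for $k_0\le j<k$. For such $k,r,r'$ we therefore have
$$\pi_k(r,r')\ge\rho(1-\tau).\tag{3.8}$$

Next, let $v\to0$ and $h\to0$ with $v/h\to v_0\in(0,\infty]$. The substitution $r=F(x-hu)-F(x)$ gives
$$\frac1h\int_{2N|r|\le v}y_0(r)\,dr\to f(x)\int_{|u|\le v_0/(2Nf(x))}K(u)\,du=\int_0^\infty\min\Big\{f(x)\lambda(y),\frac{v_0}N\Big\}\,dy.\tag{3.9}$$
The equality holds because the level sets of $K$ are intervals centered at zero. For $v_0=\infty$ the limit is $f(x)$.

Fix $z>0$ and let $k=\lceil zw\rceil$. Then $\tau_k/h\to\infty$ and $\gamma_k/h\to\beta L_1z^{-\beta-1}$. Put $M_1=\rho Nf(x)^2=M/(1+\epsilon)^2$. Use (3.8), and apply (3.9) with $v=\tau_k$ and with $v=\gamma_k/\rho$. We obtain
$$\liminf_{h\to0}h^{-2}J_{\lceil zw\rceil}\ge(1-\epsilon)^2\int_0^\infty\min\big\{M_1\lambda(y),\ \beta L_1f(x)z^{-\beta-1}\big\}\,dy.$$

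By stationarity, (3.6), (3.7) and the identity $wh^2=h^{1+\theta}$,
$$\frac{V_{[1,n]}}{2nh^{1+\theta}}\ge\int_0^\infty\Big(1-\frac{\lceil zw\rceil}n\Big)_+h^{-2}J_{\lceil zw\rceil}\,dz-Ch^{2-\theta}.$$
Since $w/n=h^\theta/(nh)\to0$, Fatou's lemma and (2.3) give
$$\liminf_{n\to\infty}\frac{V_{[1,n]}}{2nh^{1+\theta}}\ge(1-\epsilon)^2c_\theta M_1^\theta(L_1f(x))^{1-\theta}\Lambda(K)=\frac{(1-\epsilon)^{3-\theta}}{(1+\epsilon)^{2\theta}}\,\sigma^2B.$$
Finally, choose $\epsilon$ so that the last fraction is at least $1-\varepsilon$. This choice does not depend on $K$. □

We can now evaluate the worst-case error. Define
$$D(a,b)=\sup_t\ \Phi'(t)\,|a(t^2-1)+bt|.$$

**Theorem 3.3** *Assume* (A₁) *and* (A₃), *and let $h_n\to0$ and $nh_n\to\infty$. Then*
$$\lim_{n\to\infty}\frac{\sup_{P\in\mathcal P}\Delta_n(P)}{D\big(A(nh_n)^{-1/2},\,Bh_n^\theta\big)}=1.\tag{3.10}$$
*If the numerator is replaced by $\Delta_n(P_\varepsilon)$, the lower limit of the ratio is at least $1-\varepsilon$. In particular, if $nh_n^{1+2\theta}\to\infty$, then*
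$$\sup_{P\in\mathcal P}\Delta_n(P)\sim\frac{c_\theta L^{1-\theta}}{\sqrt{2\pi e}}\Big(\frac M{f(x)}\Big)^\theta\frac{\Lambda(K)}{\int K^2}\ h_n^\theta.\tag{3.11}$$

*Proof* The function $D$ is a norm on $\mathbb R^2$, so the denominator in (3.10) has exact order $\delta_n$. Replacing $t$ by $-t$ shows that $D$ is even in each argument. Being convex, it is nondecreasing in $|a|$ and in $|b|$.

By (3.2), uniformly over $\mathcal P$,
$$\Delta_n(P)=D(a_n,b_n(P))+o(\delta_n).$$
The upper bound now follows from (3.1). The lower bound follows from Theorem 3.2 and the inequality $D(a,(1-\varepsilon)b)\ge(1-\varepsilon)D(a,b)$.

If $nh^{1+2\theta}\to\infty$, then $a_n=o(h^\theta)$. Since $D(0,b)=|b|/\sqrt{2\pi e}$, we obtain (3.11). □

Because the constant is exact, it can be optimized over the bandwidth and the kernel. Put
$$m_r=\int K^r,\qquad Q(K)=\frac{\Lambda(K)\,m_3^{2\theta}}{m_2^{1+3\theta}},\qquad d_\theta=\min_{z>0}D(z^{-1/2},z^\theta),$$
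and let $z_\theta$ attain the minimum.

**Corollary 3.1** *Assume* (A₁) *and* (A₃). *For all bandwidths with $h_n\to0$ and $nh_n\to\infty$,*
$$\liminf_{n\to\infty}\ n^{\beta/(3\beta+1)}\sup_{P\in\mathcal P}\Delta_n(P)\ge d_\theta\Big\{c_\theta L^{1-\theta}\Big(\frac M{36f(x)^2}\Big)^\theta Q(K)\Big\}^{1/(1+2\theta)}.$$
*The limit exists, and equality holds, for*
$$h_n=z_\theta(A/B)^{2/(1+2\theta)}n^{-(\beta+1)/(3\beta+1)}.$$
*The infimum of $Q(K)$ over these kernels is $1$. It is not attained, and it is approached by trapezoidal kernels tending to the rectangular kernel.*

*Proof* Write $h=z(A/B)^{2/(1+2\theta)}n^{-1/(1+2\theta)}$. The denominator in (3.10) becomes
$$(A^{2\theta}B)^{1/(1+2\theta)}\,n^{-\theta/(1+2\theta)}\,D(z^{-1/2},z^\theta).$$
Substituting (2.2) proves the first two assertions.

The quantity $Q$ is unchanged when $K(u)$ is replaced by $cK(cu)$, so we may assume $m_1=m_2=1$. Then $m_3>1$ by the Cauchy-Schwarz inequality, since $K$ is not constant on $\{K>0\}$. Convexity of $r\mapsto\log m_r$ gives $m_r\ge1$ for $r\ge2$, and $m_r\ge m_3^{r-2}$ for $1\le r\le2$. In both cases $m_r\ge1/m_3$.

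Minkowski's inequality, applied to $K=\int_0^\infty\mathbf 1\{K>y\}\,dy$, gives $\Lambda(K)\ge m_{1/\theta}^\theta$. Hence $Q(K)\ge m_3^\theta>1$. For the trapezoid of height one with $\lambda(y)=1+\epsilon(1-2y)$, $0<y<1$, we have $Q(K)\to1$ as $\epsilon\to0$. □

**Remark 3.1** Take $\beta=18/5$, so that $\theta=18/23$. Every sample covered by Theorem 3.2 of Yang and Hu [3] satisfies (A₂) for some $L$ and $M$. In their bandwidth range $h_n\ge cn^{-16/69}$, we have $nh_n^{1+2\theta}\to\infty$. So Theorem 3.1 replaces the whole of (1.1) by $O(h_n^{18/23})$.

Conversely, for any density allowed in [3], the stationary laws $P_\varepsilon$ satisfy the hypotheses of that theorem. For kernels satisfying (A₃), Theorem 3.3 therefore shows that neither the exponent $18/23$ nor the constant in (3.11) can be improved. At the bandwidth $h_n=n^{-16/69}$ chosen in [3], the exact worst-case order is $n^{-96/529}$. The best worst-case order is $n^{-18/59}$, and it is reached when $h_n\asymp n^{-23/59}$.

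**Remark 3.2** The results concern a fixed point $x$ and normalization by $\sigma$, and the laws $P_\varepsilon$ depend on $x$. We make no sharpness claim about Theorem 3.1 of [3], which normalizes by the exact variance and assumes nothing about joint densities.
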